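# A Short Proof of Natarajan's Theorem on Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Natarajan proved that a family of sets is learnable from polynomially many examples if and only if it has polynomial dimension. We give a short proof that makes no use of shattering. Its one idea is to name each concept by a longest sample on which the learner's possible outputs, taken together, do poorly. These names are short and distinct, so the concepts are few. The same proof covers families of functions.

## 1. Introduction

The subject of this paper is the main theorem of [Natarajan, 1989], Theorem 1 there, together with its extension to functions, Theorem 5 there. The setting is a variant of that of [Valiant, 1984]. A learner receives random examples for an unknown member of a family $F$, on strings of length at most $n$, and must find a good approximation to it. The theorem says that polynomially many examples suffice exactly when $F$ has at most $2^{\mathrm{poly}(n)}$ different restrictions to these strings. Sufficiency is a union bound, as in [Blumer et al., 1987], and we leave it unchanged. The work lies in necessity.

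Two routes to necessity are standard. Natarajan's first shows that a large family shatters a large set [Vapnik & Chervonenkis, 1971; Sauer, 1972; Shelah, 1972]. It then shows, by averaging over targets and samples, that a large shattered set defeats every learner. Functions require a second notion of shattering and a second shattering lemma. Other treatments shorten or sharpen these steps, but the route needs both; see [Frankl & Pach, 1983; Shalev-Shwartz & Ben-David, 2014; Hanneke et al., 2026]. The other route is boosting [Schapire, 1990; Freund, 1995; David et al., 2016], which writes each target as a majority vote of a few outputs of the learner. It needs either an analysis of a sequence of reweighted distributions, or the minimax theorem and a tail bound.

The proof here uses one extremal choice and two one-line inequalities. It has no shattered set, no induction, no probabilistic lower bound and no majority vote, and it does not distinguish sets from functions.

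Several ingredients are borrowed. Running a learner on the uniform distribution over a sample is a standard device, found in Natarajan's Theorem 3, and the word "signature" comes from his Section 3. The set $H$ below is essentially a representation in the sense of [Beimel et al., 2010]. The exponential weights are those of [Littlestone & Warmuth, 1994]. The closest argument known to us is that of [Aaronson, 2005] in communication complexity, where a function is described by the inputs on which a repeatedly updated guess errs. See also [Feldman & Xiao, 2014], who bound the number of mistakes in online learning by the logarithm of the size of a representation. Up to its constant, the counting bound in our Lemma 1 follows from these works or from boosting. What we contribute is its proof by longest samples, which needs no guessing or decoding procedure, and its use in place of both steps of the shattering route.

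Section 2 gives the definitions and the whole proof for sets. Section 3 treats functions. Section 4 checks that the learner may also toss coins.

## 2. Learnability of Sets

We first recall the model. Logarithms are to base 2 unless written $\ln$. Let $X_n$ be the set of binary strings of length at most $n$, so that $|X_n|=2^{n+1}-1$. A *concept* is a set of binary strings, identified with its $\{0,1\}$-valued membership function. Families of concepts are assumed nonempty.

**Defn:** For a concept $f$, let $f_n$ be its restriction to $X_n$. For a family $F$, let $F_n=\{f_n \mid f\in F\}$ and $\dim(F_n)=\log|F_n|$. The family has *polynomial dimension* if $\dim(F_n)$ is bounded by a polynomial in $n$.

**Defn:** A family $F$ is *feasibly learnable* if some algorithm $A$ has the following properties.

(a) Given positive integers $n$ and $h$, it calls a subroutine EXAMPLE a number of times bounded by a polynomial in $n$ and $h$.

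(b) Let $f\in F$, and let $P$ be any distribution on $X_n$. If each call returns $(x,f_n(x))$, with $x$ drawn independently from $P$, then with probability at least $1-1/h$ the output is some $g\in F$ with
$$P\{x \mid g_n(x)\ne f_n(x)\}\le 1/h.$$

As in Natarajan's paper, only examples are counted, and $A$ need not be computable.

**Defn:** Let $X$ and $Y$ be finite sets. A *sample* is a finite sequence of pairs from $X\times Y$, with repetitions allowed. A function $g$ *agrees* with a term $(x,y)$ if $g(x)=y$. We write $a(g,S)$ for the number of terms of $S$ with which $g$ agrees. A sample is *for* $f$ if $f$ agrees with all its terms.

The following lemma carries the proof.

**Lemma 1 (Signature Lemma):** Let $G$ and $H$ be nonempty sets of functions from $X$ to $Y$. Suppose that whenever $S$ is a sample for a member of $G$, some member of $H$ agrees with at least four fifths of the terms of $S$. Then
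$$\log|G|\;\le\;5\,\log|H|\cdot\log(|X||Y|+1).$$

**Proof:** Give each sample $S$ the weight
$$w(S)=\sum_{g\in H}3^{a(g,S)},$$
and call a sample of length $l$ *hard* if $w(S)\le 2^l|H|$. The empty sample is hard.

*Hard samples are short.* Let $S$ be a hard sample of length $l$ for a member of $G$. By the hypothesis, and since $3^4\ge 2^6$,
$$2^l|H|\;\ge\;w(S)\;\ge\;3^{4l/5}\;\ge\;2^{6l/5}. \tag{1}$$
Hence $l\le5\log|H|$. For each $f\in G$ we may therefore choose a longest hard sample for $f$. Call it the *signature* of $f$.

*Signatures are distinct.* Suppose that $f$ and $f'$ have the same signature $S$, of length $l$, and that $f(x)\ne f'(x)$. Append $(x,f(x))$ to $S$ to get a sample $T$ for $f$. Append $(x,f'(x))$ to $S$ to get a sample $T'$ for $f'$. No $g$ agrees with both new terms, so
$$w(T)+w(T')\;\le\;(3+1)\,w(S)\;\le\;2\cdot2^{l+1}|H|. \tag{2}$$
Thus $T$ or $T'$ is hard, contradicting the choice of $S$ as longest.

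Padded with blanks to length $\lfloor5\log|H|\rfloor$, the signatures are distinct words on an alphabet of $|X||Y|+1$ letters. The bound follows. ∎

To see where the weight comes from, let each member of $H$ start with one dollar and, at each term, stake half its fortune on its own prediction at even odds. A sample is hard when the players make no profit in total. A long sample for a member of $G$ makes one player rich, while of two conflicting answers at least one brings no total gain.

We can now prove Natarajan's theorem.

**Theorem 1:** For a family $F$ of concepts, feasible learnability is equivalent to polynomial dimension.

**Proof:** (Sufficiency) Let $p$ be a polynomial with $\dim(F_n)\le p(n)$, and consider the following algorithm.

> **Learning Algorithm $A_1$**
> Input: $n,h$
> **begin**
> draw $m=\lceil h(p(n)+\ln h)\rceil$ examples;
> output any $g\in F$ such that $g_n$ agrees with all of them.
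> **end**

A member of $F_n$ with error above $1/h$ agrees with all $m$ examples with probability at most $(1-1/h)^m\le e^{-m/h}$. So $A_1$ fails with probability at most $2^{p(n)}e^{-m/h}\le1/h$.

(Necessity) Let $A$ learn $F$. Fix $n$, set $h=5$, and let $m=m(n)$ be the polynomial bound on the number of calls. Put $X=X_n$ and $Y=\{0,1\}$. Let $H$ consist of the restrictions $g_n$ of all the concepts $g$ that $A$ can output after at most $m$ calls answered from $X\times Y$. A list of $m$ answers determines the run, so
$$|H|\le(|X||Y|)^m.$$

Let $S$ be a nonempty sample for some $f_n\in F_n$, and let $P$ be the distribution of the string $x$ in a uniformly chosen term of $S$. With target $f$ and distribution $P$, the algorithm succeeds with positive probability. Any successful run yields a member of $H$ that agrees with at least four fifths of the terms of $S$.

Lemma 1 therefore applies with $G=F_n$. Since $|X||Y|+1\le2^{n+2}$, it gives
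$$\dim(F_n)\le5(n+2)^2\,m(n),$$
which is a polynomial bound. ∎

The shattering route gives the smaller polynomial $O(n\,m(n))$. The extra factor of $n$ is the price of the shorter proof, and it does not affect the theorem.

## 3. Learnability of Functions

Now let $F$ be a nonempty family of functions from binary strings to binary strings.

**Defn:** For $f\in F$, let $f_n:X_n\to X_n$ send $x$ to $f(x)$, cut down to its first $n$ symbols if it is longer. With this meaning of $f_n$, the set $F_n$, polynomial dimension and feasible learnability are defined as in Section 2.

Lemma 1 was proved for every finite $Y$, so no further lemma is needed for Natarajan's Theorem 5.

**Theorem 2:** For a family $F$ of functions, feasible learnability is equivalent to polynomial dimension.

**Proof:** Take $Y=X_n$ in the proof of Theorem 1. The choice of $Y$ was used only in the final estimate. We now have $|X||Y|+1\le2^{2n+2}$, and so
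$$\dim(F_n)\le5(2n+2)^2\,m(n).\qquad\blacksquare$$

## 4. Learning with Coin Tosses

Like Natarajan's proof, the proof above takes the learner's output to be determined by its inputs and examples. To allow coin tosses, we replace the sum over $H$ by an expectation.

**Proposition 1:** Theorems 1 and 2 remain true for randomized learners.

**Proof:** Only necessity needs checking. Take $X$, $Y$, $m$ and $h=5$ as before, and put $K=(|X||Y|)^m$. Run $A$ on a uniformly random list of answers from $(X\times Y)^m$, and let the random function $g:X\to Y$ be its output, restricted as before. If $A$ gives no output within $m$ calls, let $g$ be a fixed function.

Let $S$ be a sample of length $l\ge1$ for a member of $F_n$, and define $P$ from $S$ as before. By averaging, some list of answers makes $A$ succeed with probability at least $4/5$ over its coins. That list is chosen with probability $1/K$. Hence $a(g,S)\ge4l/5$ with probability at least $1/(2K)$.

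Now put $w(S)=\mathbb E\,3^{a(g,S)}$, and call $S$ hard if $w(S)\le2^l$. The empty sample is hard. Inequality (1) becomes $2^l\ge2^{6l/5}/(2K)$, so signatures exist and have length at most $5\log(2K)$. Inequality (2) becomes $w(T)+w(T')\le4w(S)\le2\cdot2^{l+1}$, so they are distinct. Therefore
$$\dim(F_n)\le5\log(2K)\cdot\log(|X||Y|+1),$$
which is again bounded by a polynomial in $n$. ∎

## 5. References

[1] Aaronson, S., (2005). Limitations of Quantum Advice and One-Way Communication. *Theory of Computing*, 1, (pp. 1–28).

[2] Beimel, A., Kasiviswanathan, S.P., and Nissim, K., (2010). Bounds on the Sample Complexity for Private Learning and Private Data Release. In *Proceedings of the Theory of Cryptography Conference*, (pp. 437–454).

[3] Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M.K., (1987). Occam's Razor. *Information Processing Letters*, 24, (pp. 377–380).

[4] David, O., Moran, S., and Yehudayoff, A., (2016). On Statistical Learning via the Lens of Compression. arXiv:1610.03592.

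[5] Feldman, V., and Xiao, D., (2014). Sample Complexity Bounds on Differentially Private Learning via Communication Complexity. In *Proceedings of the Conference on Learning Theory*. arXiv:1402.6278.

[6] Frankl, P., and Pach, J., (1983). On the Number of Sets in a Null $t$-Design. *European Journal of Combinatorics*, 4, (pp. 21–23).

[7] Freund, Y., (1995). Boosting a Weak Learning Algorithm by Majority. *Information and Computation*, 121, (pp. 256–285).

[8] Hanneke, S., Meng, Q., Moran, S., and Shaeiri, A., (2026). An Optimal Sauer Lemma Over $k$-ary Alphabets. arXiv:2604.12952.

[9] Littlestone, N., and Warmuth, M.K., (1994). The Weighted Majority Algorithm. *Information and Computation*, 108, (pp. 212–261).

[10] Natarajan, B.K., (1989). Some Results on Learning. Tech. Report CMU-RI-TR-89-6, The Robotics Institute, Carnegie Mellon University.

[11] Sauer, N., (1972). On the Density of Families of Sets. *Journal of Combinatorial Theory, Series A*, 13, (pp. 145–147).

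[12] Schapire, R.E., (1990). The Strength of Weak Learnability. *Machine Learning*, 5, (pp. 197–227).

[13] Shalev-Shwartz, S., and Ben-David, S., (2014). *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press.

[14] Shelah, S., (1972). A Combinatorial Problem; Stability and Order for Models and Theories in Infinitary Languages. *Pacific Journal of Mathematics*, 41, (pp. 247–261).

[15] Valiant, L.G., (1984). A Theory of the Learnable. *Communications of the ACM*, 27, (pp. 1134–1142).

[16] Vapnik, V.N., and Chervonenkis, A.Ya., (1971). On the Uniform Convergence of Relative Frequencies of Events to Their Probabilities. *Theory of Probability and its Applications*, 16, (pp. 264–280).
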